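# Guard bands and the cost of computing window weights for irregularly sampled data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral density estimator of Geoga and Beckman needs weights whose nonuniform Fourier sum reproduces the transform of a window on a band $[-\Omega,\Omega]^d$. For $n$ points in the plane their method costs $O(n^{3/2})$, provided its iteration count stays bounded. We study how far this cost can be lowered in exact arithmetic, with $\Omega^d=O(n)$ and inverse-polynomial tolerance. If the weights need only be within a constant factor of the best weights for a band that is wider by a fixed fraction, they can be computed in quasilinear time, for arbitrary points in any fixed dimension. Without this guard band, the planar problem is as hard as solving a general, polynomially conditioned dense linear system of order almost $\sqrt n$, even on a lightly jittered grid. Any exponent below $3/2$ would therefore give a subcubic dense solver. The same construction applies to inverting the two-dimensional nonuniform Fourier transform, and in higher dimensions it encodes general polynomially conditioned sparse systems.

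## 1 Introduction

Let $Y$ be a centered stationary process on $\mathbb R^d$ with spectral density $S$, observed at $x_1,\dots,x_n\in[0,1]^d$. For weights $\alpha\in\mathbb R^n$, set

$$\hat S(\xi)=\Big|\sum_j\alpha_jY(x_j)e^{-2\pi i\xi\cdot x_j}\Big|^2,\qquad H_\alpha(\omega)=\sum_j\alpha_je^{-2\pi i\omega\cdot x_j}.$$

Then $\mathbb E\hat S=|H_\alpha|^2*S$. Geoga and Beckman [1] choose $\alpha$ so that $H_\alpha$ matches the Fourier transform $G$ of a window $g$ to high accuracy on $[-\Omega,\Omega]^d$. They also keep $\|\alpha\|_2$ small in order to limit aliasing. The nonuniform fast Fourier transform (NUFFT) [2] evaluates the estimator quickly, so the main expense is finding $\alpha$.

The preconditioned Krylov methods of [1] cost $O(n\log n)$ on the line and $O(n^{3/2})$ in the plane. Both figures assume a bounded number of iterations, which is observed there but not proved. The authors also report that their hierarchical preconditioner scales poorly in the plane. This leaves open whether the exponent $3/2$ belongs to the method or to the problem.

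Related problems have a large literature. Conjugate gradients converge quickly when the sampling geometry guarantees good conditioning [3]. In one dimension, Wilber, Epperly and Barnett [4] invert the nonuniform Fourier transform directly in quasilinear time. In several dimensions, Kircheis and Potts [5] use weights that are exact for trigonometric polynomials. They also build approximate inverses from small local least squares problems, as Rosenfeld did in imaging [6]. Direct solvers based on nested dissection [7] typically cost $n^{3/2}$ in the plane. We know of no earlier quasilinear guarantee for the weights on arbitrary points in $d\ge2$, and of no hardness result. The closest precedent for hardness is the work of Kyng and Zhang [8], who reduce general linear systems to several classes of sparse structured systems.

In this work we show that the answer depends on a *guard band*. Suppose that weights for the band $\Omega$ are compared with the best weights for the band $(1+\delta)\Omega$. For $\Omega^2=O(n)$, classical linear algebra then solves the planar problem in

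$$n\,\min(1/\delta,\sqrt n)$$

arithmetic operations, up to logarithms. Conversely, at inverse-polynomial tolerance, a cost of $n^a\delta^{-b}$ would solve polynomially conditioned dense systems of order $m$ in about $m^{2a+b}$ operations. Both $n/\delta$ and $n^{3/2}$ correspond to the exponent $3$ of Gaussian elimination.

## 2 The cost of the weights

We count exact real arithmetic operations and comparisons. Evaluating an elementary function, $g$ or $G$ has unit cost. The dimension is fixed, and $\tilde O$ hides powers of $\log(n\Omega/\varepsilon)$. We let $\mu\in(2,3]$ be any exponent for which $m\times m$ matrices can be multiplied in $O(m^\mu)$ operations. The longer proofs are in Appendix A.

### 2.1 The weight problem

Let $g$ be real and supported in $[0,1]^d$, with $\|g\|_2=1$. Take $\Omega\ge1$ and $0<\varepsilon\le1/2$. Write $\|\cdot\|_\Omega$ for the norm of $L^2([-\Omega,\Omega]^d)$. We combine the two requirements of [1] in the quantity

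$$E_\Omega(\alpha)^2=\|H_\alpha-G\|_\Omega^2+\varepsilon^2\Omega^d\|\alpha\|_2^2 .$$

When $n\asymp\Omega^d$, the bound $E_\Omega(\alpha)=O(\varepsilon)$ says that the window is recovered to accuracy $O(\varepsilon)$ and that $\|\alpha\|_2^2=O(1/n)$, as on a grid.

The *weight problem with guard $\delta\in[0,1]$ and loss $K$* asks for $\alpha\in\mathbb R^n$ such that

$$E_\Omega(\alpha)\le K\Big(\min_{\beta\in\mathbb R^n}E_{(1+\delta)\Omega}(\beta)+\varepsilon\Big).\tag{2.1}$$

Our algorithm has constant loss. Our reductions allow a loss that is polynomial in $n$.

### 2.2 Local computation

**Theorem 1.** *Let $\rho=\min(1/\delta,\Omega)$. For arbitrary locations in $[0,1]^d$, the weight problem with guard $\delta$ and loss $3^{(d+1)/2}$ can be solved deterministically in*

$$\tilde O\big(n+\Omega^d+\Omega^d\rho^{\,\mu(d-1)-d}\big)$$

*operations. For $\delta>0$, each weight depends only on the locations within distance $O(\log(n\Omega/\varepsilon)/(\delta\Omega))$ of its own.*

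For fixed $\delta>0$ and $\Omega^d=O(n)$, the cost is $\tilde O(n)$ in every dimension. Nothing is assumed about gaps, clusters or conditioning. For $\delta=0$ and $\mu=3$, the theorem recovers the costs stated in [1] up to logarithms, with no assumption about iterations.

The idea is that multiplying good weights by a slowly varying bump gives good weights for a piece of the window, on a slightly narrower band. The existence of a global solution thus guarantees local solutions, which can be computed independently and added. This is a partition of unity argument in the spirit of [9]. On each patch we make the sinc matrix sparse using exponential sums, a device familiar from [10], and apply nested dissection.

### 2.3 Linear systems in a jittered grid

A *line system of side $m$* is a square real system $Bz=c$ with the following structure. The unknowns are indexed by a subset of a cube of side $m$ in $\mathbb Z^{d-1}$. Each equation is assigned to an axis-parallel line that contains all its unknowns. No line receives more than $m$ equations. For $d=2$, every dense system of order $m$ is a line system.

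We call a system of size $m$ *$\kappa$-tame* if the entries of $B$ and $c$ lie in $[-1,1]$ and $\|B^{-1}\|_2\le m^\kappa$. To *solve* it is to find every unknown within $m^{-\kappa}$. Size means the side of a line system, the order of a dense system, or the number of nonzero entries of a sparse one.

We begin with periodic quadrature. For weights $w_j$ at nodes $\xi_j\in\mathbb R^d/\mathbb Z^d$, write $\hat w(l)=\sum_jw_je^{-2\pi il\cdot\xi_j}$.

**Theorem 2.** *Fix $d\ge2$ and $\kappa\ge1$. There is a constant $C$ such that the following holds for large $m$. From a $\kappa$-tame line system of side $m$ one can construct, in $O(m^d)$ operations, an integer $N\asymp m$ and $n_0=(2N+2)(2N)^{d-1}$ nodes. They arise from the regular $(2N+2)\times2N\times\dots\times2N$ grid by moving each point at most $m^{-\kappa}$ grid spacings, and they have two properties.*

1. *There are weights $w_j\in[\frac1{2n_0},\frac3{2n_0}]$ with $\hat w(l)=\mathbf 1_{l=0}$ for all $|l|_\infty\le N$.*
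2. *From any real weights with $|\hat w(l)-\mathbf 1_{l=0}|\le m^{-C}$ for all $|l|_\infty\le N$, the system can be solved in $O(m^{d-1})$ operations.*

The mechanism is easiest to see in the plane. The grid has one more column than there are horizontal frequencies, so the weights

$$w_{r,t}=\frac{1+(-1)^ra_t}{n_0}\tag{2.2}$$

in column $r$ and row $t$ are exact for every vector $a$. Every column therefore carries a copy of the same unknown vector.

Each column also has one fewer node than there are vertical frequencies. Its nodes are the zeros of a trigonometric polynomial $p_r$ of degree $N$, and this imposes one linear equation on $a$. On the exact grid the equation reads $0=0$. Under jitter, its coefficients are essentially the displacements of the nodes, which we are free to choose.

Tiling the unit cube with this pattern transfers the construction to the weight problem.

**Theorem 3.** *Fix $d\ge2$, $\kappa\ge1$, $\theta>0$, and a window as in Section 2.1 with $g\in C^\infty(\mathbb R^d)$. There is a constant $C$ such that the following holds for large $m$. From a $\kappa$-tame line system of side $m$ one can construct, in $O(n)$ operations, a jittered grid and parameters*

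$$n\asymp\Omega^d\asymp m^{d(1+\theta)},\qquad\varepsilon=m^{-C},\qquad\delta_*\asymp1/m$$

*with two properties.*

1. *Good weights exist: $\min_\beta E_{(1+\delta_*)\Omega}(\beta)=O(\varepsilon)$.*
2. *From any solution of the weight problem with guard $\delta\in[0,\delta_*]$ and loss $K\le n^\kappa$, the system can be solved in $O(n)$ operations.*

### 2.4 Consequences for running time

**Corollary 1.** *Fix a smooth window and a loss $K$ equal to a fixed power of $n$. Suppose that, for $\Omega^d\asymp n$, the weight problem can be solved in $\tilde O(n^a\delta^{-b})$ operations for all $\delta\in(0,1]$, where $a\ge1$ and $b\ge0$. Alternatively, suppose that it can be solved in $\tilde O(n^a)$ operations for $\delta=0$, and put $b=0$. Then for every $\kappa\ge1$ and $\theta>0$:*

1. *If $d=2$, every $\kappa$-tame dense system of order $m$ can be solved in $O(m^{2a+b+\theta})$ operations.*
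2. *If $d\ge3$, every $\kappa$-tame sparse system with $Z$ nonzero entries can be solved in $O(Z^{(da+b)/(d-1)+\theta})$ operations.*

*Proof.* Apply Theorem 3 with a smaller $\theta$ and, if necessary, a larger $\kappa$. This solves tame line systems in $O(m^{da+b+\theta})$ operations, which gives the first claim. Lemma 2 in the appendix converts a tame sparse system into a tame line system of side $O(Z^{1/(d-1)}\log Z)$, which gives the second. ∎

In the plane, Theorem 1 attains $(a,b)=(1,\mu-2)$ and $(a,b)=(\mu/2,0)$. Both satisfy $2a+b=\mu$. Neither exponent can be reduced without solving tame dense systems with an exponent below $\mu$. We know of no method that solves them with a smaller exponent than matrix multiplication.

For $d\ge3$ and $\delta=0$, any exponent $a<2(1-1/d)$ would give a subquadratic solver for tame sparse systems. To our knowledge none is known; see [11] for background.

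| $d$ | Cost in [1] | Fixed $\delta>0$ | $\delta=0$ | Systems encoded at $\delta=0$ |
|---|---|---|---|---|
| $1$ | $n$ | $n$ | $n$ | |
| $2$ | $n^{3/2}$ | $n$ | $n^{\mu/2}$ | dense, of order almost $n^{1/2}$ |
| $\ge3$ | not stated | $n$ | $n^{\mu(1-1/d)}$ | sparse, with almost $n^{1-1/d}$ nonzeros |

**Table 1.** Operation counts for $\Omega^d\asymp n$, with logarithms omitted. The costs from [1] assume a bounded number of iterations.

### 2.5 Inverting the NUFFT

For $n=(2N+1)^2$ nodes in the two-dimensional torus, let $\mathcal F=[e^{-2\pi il\cdot\xi_j}]_{|l|_\infty\le N,\ j\le n}$. Solving with $\mathcal F$ computes quadrature weights. Solving with $\mathcal F^T$ recovers Fourier coefficients from samples.

**Corollary 2.** *For fixed $\kappa$, a $\kappa$-tame dense system of order $m$ reduces in $O(m^2)$ operations to solving one system with $\mathcal F$ to accuracy $m^{-O(1)}$. Here $n\asymp m^2$ and $\mathcal F$ has condition number $m^{O(1)}$. The same holds with $\mathcal F^T$.*

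A planar version of [4] that remained quasilinear on all polynomially conditioned problems would therefore solve tame dense systems in nearly quadratic time.

For exact algebraic methods that also produce the determinant, as triangular factorizations do, we can give a bound with no hypothesis about linear solvers. Let $\mu_0$ be the exponent of matrix multiplication over $\mathbb C$.

**Theorem 4.** *Let $N\ge3$, and regard $\det\mathcal F$ as a rational function of the $2n$ variables $e^{-2\pi i\xi_{j,1}},e^{-2\pi i\xi_{j,2}}$. Every arithmetic circuit over $\mathbb C$ that computes it uses at least*

$$\tfrac16\lfloor2N/3\rfloor^{\mu_0}\asymp n^{\mu_0/2}$$

*multiplications and divisions.*

## 3 Demonstrations

### 3.1 Eight points

Take $N=1$ and four columns at $x=0,\frac14,\frac12,\frac34$. Place their nodes at heights

$$\{0,\tfrac12\},\qquad\{2h,\tfrac12+h\},\qquad\{h,\tfrac12+2h\},\qquad\{0,\tfrac12\}.$$

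At $h=0$ all the weights (2.2) are exact. For small $h\neq0$, the two middle columns impose, to leading order,

$$2(1-a_0)=1-a_1,\qquad1+a_0=2(1+a_1).$$

The solution is $(a_0,a_1)=(\frac13,-\frac13)$. As $h\to0$, the exact weights therefore tend to a checkerboard of the values $\frac16$ and $\frac1{12}$. The uniform weights $\frac18$ have residual $O(h)$ but stay far from this limit. The hidden equations matter once the tolerance is finer than the jitter.

### 3.2 The range of dependence

The patches of Theorem 1 cannot in general be made smaller by more than a logarithmic factor.

**Corollary 3.** *In the setting of Theorem 3, take $d=2$, $\delta=\delta_*$, and any deterministic method with loss at most $n^\kappa$. There are two sets of locations and a common location $x$ such that the sets agree within distance $1/(12\delta\Omega)$ of $x$, but the method gives $x$ different weights.*

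## 4 Discussion

The exponent $3/2$ in [1] can be lowered to $1$ by giving up a fixed fraction of the band. On the full band, a worst-case improvement must also speed up general dense solvers. In the hard examples, all the unknowns are carried by one horizontal frequency just outside the band. A slightly wider band includes that frequency and removes this freedom.

The results have several limits. The hard examples are designed jitters, with $\Omega$ essentially at the Nyquist frequency of the grid and a tolerance equal to a large negative power of $n$. They do not show that random locations are hard. The algorithm is analyzed in exact arithmetic, its logarithmic factors are large, and we have not implemented it. We also do not bound the iteration count of the particular methods in [1]. Natural next questions are a floating-point version of Theorem 1 and the gap between the exponents $2(1-1/d)$ and $\mu(1-1/d)$ for $d\ge3$.

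## Appendix A: Proofs

### Proof of Theorem 1

Put $\Lambda=n\Omega/\varepsilon$ and $k=\lceil C_0\log\Lambda\rceil$. Call a quantity *moderate* if it is at most $C(k\Lambda)^C$, and *negligible* if it is at most $C(k\Lambda)^Ce^{-ck}$, where $c,C>0$ depend only on $d$. We write $\mathrm{negl}$ for negligible terms. Taking $C_0$ large at the end makes their total at most $\varepsilon^2$.

Identify weights with the measure $\sum_j\alpha_j\delta_{x_j}$, so that $\hat\alpha=H_\alpha$. Let $\beta$ attain the minimum in (2.1). Comparison with zero weights gives $\|\beta\|_2\le1/\varepsilon$, so $\beta$ has moderate total variation.

**Step 1: gridding.** Let $L=\lceil8\Omega\rceil$. We use the regularized sampling kernel of [12],

$$\varphi(x)=\prod_{s=1}^d\operatorname{sinc}(x_s)e^{-x_s^2/k},\qquad\operatorname{sinc}t=\frac{\sin\pi t}{\pi t}.$$

Its transform is the indicator of $[-\frac12,\frac12]^d$ convolved with a Gaussian of variance $1/(2\pi^2k)$. Poisson summation and truncation give, for $|\omega|_\infty\le2\Omega\le L/4$,

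$$e^{-2\pi i\omega\cdot x}=\sum_{t\in\mathbb Z^d,\ |t-Lx|_\infty\le k}\varphi(Lx-t)e^{-2\pi i\omega\cdot t/L}+\mathrm{negl}.\tag{A.1}$$

Let $\Phi$ be the sparse matrix whose $j$th column holds these coefficients for $x=x_j$.

For $t\in[-k,L+k]^d$, put $s_t=\int g(x)\varphi(Lx-t)\,dx$, and let $\sigma=\sum_ts_t\delta_{t/L}$. Integrating (A.1) shows that $\hat\sigma-G$ is negligible on $[-2\Omega,2\Omega]^d$. To compute $s$, periodize $\varphi$ with period $M$, the least power of two exceeding $L+3k$. This gives

$$s_t=M^{-d}\sum_{|l|_\infty\le M}\hat\varphi(l/M)\,G(Ll/M)\,e^{2\pi il\cdot t/M}+\mathrm{negl},$$

so one FFT supplies $s$ in $\tilde O(\Omega^d)$ operations.

**Step 2: patches.** Suppose first that $\delta>0$ and $\ell=2k/(\delta\Omega)<1$. Put $\Omega'=(1+\delta/2)\Omega$. Let $\chi$ be the spline with $\hat\chi(\xi)=\operatorname{sinc}(\xi)\operatorname{sinc}(\xi/k)^k$. It is nonnegative and supported in $[-1,1]$, and its integer translates sum to one. Hence the functions

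$$\chi_u(x)=\prod_s\chi(x_s/\ell-u_s),\qquad u\in\mathbb Z^d,$$

form a partition of unity, supported on the patches $\ell(u+[-1,1]^d)$. Since $|\hat\chi(\xi)|\le\min\{1,(k/(\pi|\xi|))^k\}$ and $\ell\delta\Omega/2=k$,

$$\int_{|\omega|_\infty>\delta\Omega/2}|\hat\chi_u(\omega)|\,d\omega=\mathrm{negl}.\tag{A.2}$$

For weights $a$ on the nodes in patch $u$, define

$$F_u(a)^2=\|\hat a-\widehat{\chi_u\sigma}\|_{\Omega'}^2+\varepsilon^2\Omega^d\|a\|_2^2 .$$

We claim that

$$\sum_uF_u(\chi_u\beta)^2\le E_{(1+\delta)\Omega}(\beta)^2+\mathrm{negl},\tag{A.3}$$

and that any local weights $\alpha^u$ of moderate norm satisfy

$$E_\Omega\Big(\sum_u\alpha^u\Big)^2\le3^d\sum_uF_u(\alpha^u)^2+\mathrm{negl}.\tag{A.4}$$

To prove (A.3), let $e=\beta-\sigma$. Let $e'\in L^2$ have transform equal to $\hat e$ on the band $(1+\delta)\Omega$ and zero elsewhere. By (A.2), the transforms of $\chi_ue$ and $\chi_ue'$ differ negligibly on the band $\Omega'$. Since $\sum_u\chi_u^2\le1$, we have $\sum_u\|\chi_ue'\|_2^2\le\|e'\|_2^2$ and $\sum_u\|\chi_u\beta\|_2^2\le\|\beta\|_2^2$. Plancherel's theorem gives (A.3).

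To prove (A.4), put $e_u=\alpha^u-\chi_u\sigma$ and $\psi_u=\sum_{|v-u|_\infty\le1}\chi_v$. Then $\psi_u=1$ on patch $u$, and $\sum_u\psi_u^2\le3^d$. Let $f$ have unit $L^2$ norm and spectrum in $[-\Omega,\Omega]^d$. By (A.2), the transform of $\psi_uf$ has negligible $L^1$ norm outside the band $\Omega'$. Therefore

$$\Big|\int f\,de_u\Big|=\Big|\int\psi_uf\,de_u\Big|\le\|\psi_uf\|_2\,\|\hat e_u\|_{\Omega'}+\mathrm{negl}.$$

Sum over $u$, apply Cauchy–Schwarz, and take the supremum over $f$. This bounds the residual term in (A.4). The bound on the norm term follows because each node lies in at most $3^d$ patches.

If $\delta=0$ or $\ell\ge1$, use a single patch with $\chi_u=1$ and $\Omega'=\Omega$. Both inequalities are then immediate. In either case there are $O((\Omega/\rho)^d)$ relevant patches. The grid points used by one patch lie in a cube with $W=O(k\rho)$ points per side.

**Step 3: one patch.** Restrict $\Phi$ to the patch, and now let $s$ denote the coefficients of $\chi_u\sigma$. Put $v=\Phi a-s$ and $\lambda^2=\varepsilon^2(\Omega/L)^d$. For moderate $a$, (A.1) gives

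$$F_u(a)^2=L^d\big(v^TA^{\otimes d}v+\lambda^2\|a\|_2^2\big)+\mathrm{negl}.$$

Here $A$ is the $W\times W$ matrix with entries $\sin(2\pi b(t-t'))/(\pi(t-t'))$, where $b=\Omega'/L$. It satisfies $0\preceq A\preceq I$.

By [13], the function $1/t$ is approximated on $[1,W]$ within $e^{-k}/(4W)$ by an explicit sum $\sum_hc_he^{-\tau_ht}$ of $O(k^2)$ terms, with $c_h,\tau_h>0$. Let $U$ be the nilpotent shift, let $z_h=e^{-\tau_h+2\pi ib}$, and set

$$T=\big(b+\tfrac14e^{-k}\big)I+\frac1\pi\sum_hc_h\operatorname{Im}(I-z_hU)^{-1},\qquad\tilde A=T+T^T,$$

with the imaginary part taken entrywise. Then $\tilde A\succ0$ and $\|\tilde A-A\|\le e^{-k}$.

The matrix $D=\prod_h(I-z_hU)(I-\bar z_hU)$ is real and invertible. Both $D$ and $DT$ have bandwidth $O(k^2)$, and hence so does

$$R=D\tilde AD^T=(DT)D^T+D(DT)^T\succ0 .$$

Write $\mathbf A,\mathbf D,\mathbf R$ for the $d$th tensor powers of $\tilde A,D,R$. We choose $a$ and an auxiliary vector $y$ to minimize

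$$y^T\mathbf Ry+\|\Phi a-s-\mathbf D^Ty\|_2^2+\lambda^2\|a\|_2^2 .$$

For fixed $a$, the minimum of the first two terms is $v^T\mathbf A(I+\mathbf A)^{-1}v$. Since $\|\mathbf A\|\le2$, this lies between $\frac13v^T\mathbf Av$ and $v^T\mathbf Av$. The minimizer $\alpha^u$ has moderate norm, because $\lambda\|\alpha^u\|_2\le\|s\|_2$. Hence

$$F_u(\alpha^u)^2\le3F_u(\chi_u\beta)^2+\mathrm{negl}.$$

Together with (A.3) and (A.4), this proves (2.1) for $\alpha=\sum_u\alpha^u$ with $K=3^{(d+1)/2}$. The locality claim follows from the size of the patches.

**Step 4: cost.** The minimizer is $\alpha^u=\lambda^{-2}\Phi^Tz$, where

$$\begin{bmatrix}\mathbf R&\mathbf D\\-\mathbf D^T&I+\lambda^{-2}\Phi\Phi^T\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}0\\s\end{bmatrix}.$$

Assembling all these systems costs $\tilde O(n+\Omega^d)$. Each has two unknowns per grid point and couples only points at distance $O(k^2)$. Its symmetric part is positive definite. This property passes to principal submatrices and Schur complements, so block elimination needs no pivoting.

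Apply nested dissection [7] with separating slabs of thickness $O(k^2)$. A subcube of side $W'$ contributes dense operations on matrices of order $O(k^2W'^{\,d-1})$. Summing over dyadic scales gives $\tilde O(W^d+W^{\mu(d-1)})$ operations per patch. Multiplying by the number of patches completes the proof. ∎

### Proof of Theorem 2

Write $y_t=t/(2N)$ for $0\le t<2N$. The *moments* of a measure are its Fourier coefficients with $|l|_\infty\le N$.

**Lemma 1.** *Let $q\in[-1,1]^{2N}$ and $0<\eta\le1/(10N)$, and put $y_t'=y_t-(-1)^t\eta q_t/(2\pi N)$. There is a real trigonometric polynomial $p$ of degree $N$ that vanishes at every $y_t'$ and has the following properties.*

1. *We have $p(y_t)=\eta\tilde q_t$ with $\tilde q_t=q_t(1+O(N\eta))$. Also $p(\frac1{4N})=1+O(N\eta)$ and $\|p\|_{L^2}\le2$.*
2. *The matrix $V'=[e^{-2\pi ily_t'}]_{|l|\le N,\,t}$ has least singular value at least $1$.*
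3. *If real weights $\nu$ at the $y_t$ satisfy $\sum_t\tilde q_t\nu_t=0$, then there are real weights $\nu'$ at the $y_t'$ with the same moments, and $\|\nu'-\nu\|_2\le3N\eta\|\nu\|_2$.*

*Proof.* Let $p(y)=c_N\prod_t\sin\pi(y-y_t')$, with $c_N$ chosen so that $p(y)=\sin2\pi Ny$ when $\eta=0$. At a point of $\frac1{4N}\mathbb Z$, each nonzero unperturbed factor has modulus at least $1/(2N)$ and changes by at most $\eta/(2N)$. The product of these factors therefore changes by a factor $1+O(N\eta)$.

At $y_t$, the remaining factor is $\pi(y_t-y_t')(1+O(\eta^2))$. The derivative of $\sin2\pi Ny$ there is $2\pi N(-1)^t$. This gives the stated values of $p$. It also gives $|p|\le2$ at $4N$ equispaced points, and hence $\|p\|_{L^2}\le2$.

The unperturbed matrix $V$ contains a discrete Fourier matrix of order $2N$, and $\|V'-V\|\le3N\eta$. Thus $\sigma_{\min}(V')\ge\sqrt{2N}-3N\eta\ge1$.

The range of $V'$ has dimension $2N$ and consists of moment vectors that annihilate $p$. It therefore contains every such vector. Under the hypothesis of part 3, the equation $V'\nu'=V\nu$ has a unique solution, which is real by conjugation symmetry. The bound follows from $V'(\nu'-\nu)=(V-V')\nu$. ∎

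**The equations.** We may assume that $m$ is even. Put $2N=(d-1)(m+2)$ and $M=2N+2$. Slice $r$ of the grid, for $0\le r<M$, lies in the hyperplane with first coordinate $r/M$. Its points are indexed by $\Gamma=\{0,\dots,2N-1\}^{d-1}$. Index the unknowns of the line system within $\{2,\dots,m+1\}^{d-1}$. Set $\tau=m^{-\kappa-d}/3$, so that $\|\tau B^{-1}c\|_\infty\le\frac13$.

Divide slices $1,\dots,2N$ into $d-1$ groups of $m+2$ consecutive slices, one group for each direction of $\Gamma$. For each such slice $r$ and each line $\lambda$ in its direction, we will specify an equation

$$\sum_{t\in\lambda}q_t^{r,\lambda}\big(1+(-1)^ra_t\big)=0 .\tag{A.5}$$

Coefficients that we do not specify are zero.

Consider a line that meets $\{2,\dots,m+1\}^{d-1}$. Its points at positions $0$ and $1$ lie on no other such line. Call their unknowns $a_0$ and $a_1$. The first two slices of the group have opposite parity, so we may use them to impose

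$$(1+a_0)-2(1+a_1)=0,\qquad2(1-a_0)-(1-a_1)=0 .$$

These force $a_0=\frac13$ and $a_1=-\frac13$.

Give each equation $\sum_tB_{et}z_t=c_e$ assigned to the line its own slice $r$ among the remaining $m$ slices of the group. Set $q_t=B_{et}$ at its unknowns and

$$q_0=-\frac{\sum_tB_{et}+(-1)^r\tau c_e}{1+(-1)^r/3}.$$

Given $a_0=\frac13$, equation (A.5) now says $\sum_tB_{et}a_t=\tau c_e$. Finally, divide all coefficients by $2m+2$, so that they lie in $[-1,1]$.

The nontrivial equations (A.5) form a square block triangular system in the unknowns that occur in them. Its inverse has norm $m^{O(1)}$. Its solution consists of $\tau B^{-1}c$ and the values $\pm\frac13$.

Move the nodes of each line along that line as in Lemma 1. Slices $0$ and $M-1$ stay fixed. Let (A.5′) denote (A.5) with $\tilde q$ in place of $q$. Zero coefficients remain zero, and the others change by $O(N\eta)$. Take $\eta=m^{-C_1}$, with $C_1$ large in terms of $d$ and $\kappa$. Then (A.5′) also has an inverse of norm $m^{O(1)}$, and its solution is within $\tau m^{-\kappa}/2$ of the solution of (A.5).

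**Existence of weights.** Let $a$ solve (A.5′), with the unused entries set to zero. On the unperturbed grid, the weights (2.2) have moments $\mathbf 1_{l=0}$. Indeed, the uniform weights have these moments, and $\sum_r(-1)^re^{-2\pi il_1r/M}=0$ for $|l_1|\le N$.

By (A.5′) and Lemma 1, these weights can be transferred to the moved nodes, one line at a time, without changing any moment. Each $n_0w_j$ changes by $O(N^{3/2}\eta)$, and so ends in $[\frac12,\frac32]$.

**Decoding.** Suppose the moments of $w$ have errors at most $\varepsilon_0$. Read off $a_t=n_0w_{0,t}-1$ from slice $0$. Let $\nu_r$ be the measure on $\mathbb R^{d-1}/\mathbb Z^{d-1}$ carried by slice $r$.

For each $l'$ with $|l'|_\infty\le N$, the moments of $w$ prescribe every discrete Fourier coefficient of $r\mapsto\hat\nu_r(l')$ except the one at frequency $M/2$. Inverting the transform and comparing with $r=0$ gives

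$$\Big|\hat\nu_r(l')-\frac{\mathbf 1_{l'=0}}M-(-1)^r\Big(\hat\nu_0(l')-\frac{\mathbf 1_{l'=0}}M\Big)\Big|\le2\varepsilon_0 .$$

Thus the moments of $\nu_r$ are within $2\varepsilon_0$ of those of the weights $(1+(-1)^ra_t)/n_0$ on the unperturbed slice.

Fix a line $\lambda$ in the direction of slice $r$. Multiply its polynomial $p$ by the degree-$N$ cardinal polynomials of the $2N$-point grid that select $\lambda$ in the other $d-2$ coordinates. The product vanishes at every node of slice $r$. Each cardinal polynomial has Fourier $\ell^1$ norm $1$, so the product has Fourier $\ell^1$ norm at most $2\sqrt{2N+1}$. Integrating it against the two measures yields

$$\Big|\sum_{t\in\lambda}\tilde q_t^{r,\lambda}\big(1+(-1)^ra_t\big)\Big|\le4\sqrt{2N+1}\;n_0\,\varepsilon_0/\eta .$$

For $\varepsilon_0=m^{-C}$ with $C$ large, the relevant entries of $a$ are therefore within $\tau m^{-\kappa}/2$ of the solution of (A.5′). The numbers $a_t/\tau$ solve the line system. ∎

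### Proof of Theorem 3

Take the nodes of Theorem 2, represented in $[0,1)^d$. Set

$$P=\lceil m^\theta\rceil,\qquad\Omega=(N+\tfrac13)P,\qquad\delta_*=\frac1{3N+1},$$

so that $(1+\delta_*)\Omega=(N+\frac23)P$. The locations are $x_{j,u}=(\xi_j+u)/P$ for $u\in\{0,\dots,P-1\}^d$. We write $O(m^{-\infty})$ for a term smaller than every fixed negative power of $m$. Such terms arise because $g$ and $g^2$ have rapidly decreasing transforms.

Let $w$ be the exact weights of Theorem 2, and put $\beta_{j,u}=P^{-d}w_jg(x_{j,u})$. Then $\|\beta\|_2^2=O(1/n)$. By Poisson summation,

$$H_\beta(\omega)=\sum_{l\in\mathbb Z^d}\hat w(l)G(\omega-Pl)=G(\omega)+\sum_{|l|_\infty>N}\hat w(l)G(\omega-Pl).$$

We have $|\hat w(l)|\le1$. On the band $(1+\delta_*)\Omega$, every argument of $G$ in the last sum has norm at least $P/3$. That sum is therefore $O(m^{-\infty})$, which proves the first claim for any fixed $C$.

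Now let $\alpha$ satisfy (2.1) with $\delta\le\delta_*$. Since $E_\Omega$ increases with $\Omega$, we have $\|H_\alpha-G\|_\Omega=O(K\varepsilon)$ and $\|\alpha\|_1=O(K)$. Define

$$w_j'=\sum_u\alpha_{j,u}\,g(x_{j,u}).\tag{A.6}$$

For $|l|_\infty\le N$,

$$\widehat{w'}(l)-\widehat{g^2}(Pl)=\int(H_\alpha-G)(Pl-\omega)\,G(\omega)\,d\omega .$$

If $|\omega|_\infty\le P/3$, then $Pl-\omega$ lies in the band $\Omega$. By Cauchy–Schwarz, this region contributes $O(K\varepsilon)$. The rest contributes $O(m^{-\infty})$, since $|H_\alpha-G|=O(K)$ everywhere. Finally, $\widehat{g^2}(Pl)=\mathbf 1_{l=0}+O(m^{-\infty})$.

For $C$ large, $w'$ therefore meets the decoding condition of Theorem 2. ∎

### Sparse systems

The factorization in the next proof is of a standard kind; compare [14].

**Lemma 2.** *Fix $d\ge3$ and $\kappa\ge1$. A $\kappa$-tame sparse system with $Z$ nonzero entries can be embedded in a $\kappa'$-tame line system of side $m=O(Z^{1/(d-1)}\log Z)$, where $\kappa'$ depends only on $\kappa$ and $d$. The construction takes $O(m^d\log^{O(1)}m)$ operations.*

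*Proof.* Let $h$ be the least even integer with $Z'=h^{d-1}\ge Z$. Pad $B$ with zeros to a matrix $B'$ indexed by $\{1,\dots,h\}^{d-1}$. Call a matrix *axial* if it is block diagonal with respect to the lines in one coordinate direction.

Listing the nonzero entries gives $B'=J_1\Delta J_2^T$. Here $\Delta$ is diagonal, and $J_1,J_2$ are zero-one matrices with at most one $1$ in each column. Such a matrix sums disjoint groups of coordinates. It can be applied by discarding the unused coordinates, performing $O(\log Z)$ rounds of permuting and adding adjacent pairs, and permuting once more. The additions are axial because $h$ is even.

Every permutation of the cube is a product of $2d-3$ axial permutations. This is the classical routing theorem [15], obtained by recursively edge-coloring $h$-regular bipartite multigraphs. To construct the colorings quickly, we may round $h$ up to a power of two and repeatedly split the edges along Euler tours. This costs $O(Z'\log h)$ per permutation.

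Hence $B'=F_T\cdots F_1$ with $T=O(\log Z)$ axial factors, whose entries lie in $[-1,1]$. Having at most one $1$ per column is preserved under products. Every product of consecutive factors therefore has norm at most $Z'$.

Introduce vectors $z^0,\dots,z^T$ with equations $z^s=F_sz^{s-1}$. Require also that $z^T=c$ on the original indices and $z^0=0$ on the padded ones. This system is square, and $z^0$ contains $B^{-1}c$. The bounds on $B^{-1}$ and on the consecutive products show that its inverse has norm $Z^{O(1)}$.

Place each $z^s$ in its own cube of side $h$, obtained from the previous cube by a shift of $h$ in the positive direction of the axis of $F_s$. Every equation then lies on a line, and each line receives at most $(T+2)h$ equations. Take $m=(T+2)h$. ∎

### Proof of Corollary 2

Pad the system by the identity so that $m$ is even, and use the construction of Theorem 2 with $d=2$. Add a node at height $\frac1{4N}$ in column $M-1$. There are now $(2N+1)^2$ nodes.

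Let $Q$ and $\tilde Q$ have rows $q^r$ and $\tilde q^r$, for $1\le r\le2N$. Both have inverses of norm $m^{O(1)}$. The matrix $(2m+2)Q$ is block lower triangular, with a fixed $2\times2$ block followed by $B$.

Let $f$ be a trigonometric polynomial of degree at most $N$ in each variable, and put $f_r=f(r/M,\cdot)$. Then $\sum_r(-1)^rf_r=0$. Write $f_r=h_r+\gamma_rp_r$, where $h_r$ is the interpolant of least $L^2$ norm at the $2N$ original nodes of column $r$. By Lemma 1, $\|h_r\|_{L^2}$ is at most the Euclidean norm of the values at those nodes. Since $p_0=p_{M-1}=\sin2\pi Ny$, evaluating at $y_t$ gives

$$\eta\sum_{r=1}^{2N}(-1)^r\gamma_r\tilde Q_{rt}=-\sum_{r=0}^{M-1}(-1)^rh_r(y_t).\tag{A.7}$$

This bounds $\gamma_1,\dots,\gamma_{2N}$ by $m^{O(1)}$ times the norm of the samples of $f$. The extra node bounds $\gamma_{M-1}$. The identity $\sum_r(-1)^rf_r(\frac1{4N})=0$ then bounds $\gamma_0$. Thus $\|\mathcal F^{-1}\|=m^{O(1)}$.

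The exact weights of Theorem 2, extended by zero, are the unique solution of $\mathcal Fw=(\mathbf 1_{l=0})_l$. This proves the claim for $\mathcal F$.

For $\mathcal F^T$, run the construction with $B^T$. Prescribe the values $(0,0,c)$ on column $0$ and zero at all other nodes. Then $h_r=0$ for $r\ne0$, so $f_r(\frac1{4N})=\gamma_r(1+O(N\eta))$. By (A.7), the numbers

$$-\frac{(-1)^r\eta}{2m+2}\,f_r\big(\tfrac1{4N}\big),\qquad r=3,\dots,2N,$$

equal the entries of $B^{-1}c$ up to an error $m^{O(1)}\eta$, where the exponent does not depend on $C_1$. They can be computed from the coefficients of $f$ in $O(m^2)$ operations, and inverse-polynomial accuracy in those coefficients suffices. ∎

### Proof of Theorem 4

Use the same nodes, but let $Q$ be an arbitrary $2N\times2N$ matrix. At $\eta=0$, the kernel of $\mathcal F$ consists of the vectors $(-1)^ra_t$, extended by zero at the extra node. The kernel of $\mathcal F^T$ consists of the polynomials with $f_r=\gamma_r\sin2\pi Ny$, where $\gamma_{M-1}=0$ and $\sum_r(-1)^r\gamma_r=0$. Both kernels have dimension $2N$.

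The derivative of $\mathcal F$ in $\eta$ pairs these kernels by the form $-\sum_{r=1}^{2N}\sum_t(-1)^r\gamma_rQ_{rt}a_t$. Taking a Schur complement gives

$$\det\mathcal F=c\,\eta^{2N}\big(\det Q+O(\eta)\big),\qquad c\ne0,\tag{A.8}$$

locally uniformly in complex $Q$. This remains true if each input of the circuit is replaced by its linearization in $\eta$, which is affine in $Q$.

Let $h=\lfloor2N/3\rfloor$. For $h\times h$ matrices $X_1,X_2,X_3$, substitute

$$Q=\begin{bmatrix}I&X_1&0\\0&I&X_2\\X_3&0&I\end{bmatrix}\oplus I,\qquad\det Q=\det(I+X_3X_1X_2).$$

The trilinear part of $\det Q$ is $\operatorname{tr}(X_3X_1X_2)$, the matrix multiplication tensor.

We use three results from [16, Chapters 7, 14, 15 and 20]:

- (Baur–Strassen.) If a function is computed with $T$ nonscalar operations, its gradient is computed with at most $3T$.
- (Strassen.) At a point where a circuit with $T'$ nonscalar operations is defined, the bilinear parts of the Taylor expansions of its outputs form a tensor of rank at most $2T'$.
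- (Bini, with Alder's characterization of border rank.) If the $h\times h$ matrix multiplication tensor is a limit of tensors of rank at most $R$, then $h^{\mu_0}\le R$.

Suppose the given circuit has $T$ multiplications and divisions. For each $\eta\ne0$, shift the constant terms of its inputs arbitrarily little, so that it is defined at $X_1=X_2=X_3=0$. By the first two results, the trilinear part of its output has rank at most $6T$.

Divide by $c\eta^{2N}$, let the shifts tend to zero, and then let $\eta\to0$. By (A.8), these tensors converge to the matrix multiplication tensor. Hence $h^{\mu_0}\le6T$. ∎

### Proof of Corollary 3

Take $B=I$. Compare $c=0$ with the right-hand side that equals $1$ for the unknown at $t=N$ and $0$ elsewhere. The two constructions differ in a single coefficient $q_0$, so only nodes near the horizontal edges of the tiles move.

The decoded values of that unknown must differ. By (A.6), they are computed only from the weights in column $0$ at the middle height of each tile. One of these weights therefore differs between the two instances. Its location is more than $1/(4P)=1/(12\delta_*\Omega)$ from every node that moved. ∎
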